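\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\V}{\mathcal V}
\newcommand{\Ham}{\mathcal H}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Gb}{\overline G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Mortensen observer for maximal monotone dynamics with additive noise -- Quantitative equivalence with stochastic filtering}
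\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the small noise limit of the filtering density for a state in $\R^d$ governed by a variational inequality. The inequality is given by an arbitrary maximal monotone operator $A$ whose domain has interior points, and the noise is additive and isotropic, with variance $\eps$. For the Skorokhod problem on the half-line, Chaintron, Mateos Gonz\'alez, Mertz and Moireau proved that the Hopf-Cole transform of this density converges. We assume Lipschitz data, a bounded sensor, and either an initial cost growing at least linearly or a minimal section of $A$ growing at most linearly. We then prove convergence to Mortensen's cost-to-come at the rate $\sqrt\eps$, locally in $L^\infty$, up to every boundary point near which the minimal section is bounded. This includes dry friction and reflection in convex sets with corners. In each dimension $d\ge2$ the rate is optimal in this class, since Coulomb friction attains it with smooth data. For a bounded drift and a $C^2_b$ sensor, convergence extends to merely continuous observations, under a condition on $A$ that holds for all bounded domains and for the Skorokhod problem. Finally, for $C^1$ observations and a minimal section of linear growth, we characterise the limit as the unique continuous bilateral solution, bounded from below, of a Hamilton-Jacobi inclusion.
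\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about recovering the state of a nonsmooth system from a perturbed observation. The state obeys a variational inequality, as happens for a) a particle reflected inside a convex set, b) a velocity subject to dry friction, or c) a particle confined by a singular convex potential. Each of these is an evolution driven by a maximal monotone operator \cite{Br}. The velocity field may be discontinuous or unbounded, and in general the evolution cannot be run backward in time.

For smooth systems, Mortensen \cite{Mo} estimates the state by minimising the cost-to-come, which is the least energy of the disturbances that explain the observation and lead to a given point. Hijab \cite{Hi} and James and Baras \cite{JB} obtained this function as the small noise limit of the Hopf-Cole transform $w^\eps$ of the unnormalised filtering density. Fleming \cite{Fl} bounded the error by $C\sqrt\eps$ on compact sets. Chaintron, Mateos Gonz\'alez, Mertz and Moireau \cite{CMMM} took up the nonsmooth case. Their main theorem concerns reflection on $\R_+$ with a $C^1$ observation. It states that $w^\eps$ converges locally uniformly, with no rate, to the viscosity solution of a Neumann problem. They expected this limit to differ from the cost-to-come. Chaintron, Mertz, Moireau and Zidani \cite{CMMZ} then treated reflection in bounded convex $C^2$ domains, and recovered the cost-to-come through a Laplace principle, again with no rate. They proved uniqueness for their Hamilton-Jacobi-Bellman (HJB) equation when the drift points inward, and suggested that Fleming's estimate fails otherwise.

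For general maximal monotone operators, a large deviation principle on path space is due to Ren, Xu and Zhang \cite{RXZ}. It gives no pointwise information on densities. The small noise propagator of scalar dry friction is studied in \cite{CBTJ}. On the PDE side, Goffi \cite{Go} obtained the rate $\sqrt\eps$, and better rates under further assumptions, for homogeneous Neumann problems in smooth convex domains. Without boundary, the optimal rate for regular uniformly convex Hamiltonians is $\eps|\log\eps|$ \cite{CD,CG}.

Here we extend the theorem of \cite{CMMM} to all maximal monotone operators on $\R^d$ whose domain has interior points. Under the hypotheses of Section~\ref{sec:main}, the limit is the cost-to-come, and for Lipschitz data the error is $O(\sqrt\eps)$. The boundary need not be smooth, and the discontinuities of the operator may be dense. Although the Hamiltonian is quadratic, the exponent $1/2$ cannot be raised when $d\ge2$: Coulomb friction produces an error of this order with smooth data. Under an additional condition we also remove the differentiability of the observation, which the paths of the stochastic model never have. The stability argument of \cite{JB,CMMM} is not available, because the limit equation can have other viscosity solutions. We instead combine an integrated estimate with short time bounds on the transition probabilities.

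Section~\ref{sec:main} presents the setting and the main theorem. Section~\ref{sec:det} establishes the regularity of the cost-to-come. Section~\ref{sec:visc} contains the small noise limit, its optimality and the extension to continuous observations. Section~\ref{sec:hjb} is devoted to the limit equation. A Gaussian bound is proved in the appendix.

\section{Main results}\label{sec:main}

Let $A$ be a maximal monotone operator on $\R^d$ whose domain $D(A)$ has a nonempty interior $G$. We recall from \cite[Ch.~II]{Br} that $G$ is convex, that $\Gb=\overline{D(A)}$, and that $A$ is locally bounded in $G$ and has a closed graph. For $x\in D(A)$ the set $A(x)$ is closed and convex, and its element of least norm defines the minimal section $A^0(x)$. We write $\Tc_x$ and $\Nc_x$ for the tangent and normal cones to $\Gb$ at $x$. By maximality, $A(x)+\Nc_x=A(x)$.

Given a Lipschitz drift $f$, the state solves
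\begin{equation}\label{eq:dyn}
\dot x(s)=f(x(s))+\omega(s)-a(s),\qquad a(s)\in A(x(s))\quad\text{for a.e. }s\in[0,T].
\end{equation}
If $A=\partial\varphi$ with $\varphi$ convex, this is the variational inequality
\[
(f(x)+\omega-\dot x)\cdot(z-x)\le\varphi(z)-\varphi(x)\qquad\text{for all }z\in\R^d.
\]
For each initial point $\zeta\in\Gb$ and each disturbance $\omega\in L^2$ there is a unique absolutely continuous solution $x^{\zeta,\omega}$ \cite[Ch.~III]{Br}. We call $a$ its \emph{reaction}. For $x\in\Gb$, set
\[
M(x):=\lim_{r\downarrow0}\ \sup_{z\in G\cap\Ball(x,r)}|A^0(z)|,
\qquad \Reg:=\{x\in\Gb:\ M(x)<\infty\}.
\]
The function $M$ is upper semicontinuous, and $\Reg$ is a relatively open subset of $\Gb$ containing $G$. If $A$ is the sum of the subdifferential of a finite convex function and of the normal cone to a closed convex set with interior points, then $\Reg$ is the whole of that closed set.

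The following hypotheses on the drift $f$, the sensor $h$ and the initial cost $\psi$ hold throughout.
\begin{description}
\item[(H1)] $f:\R^d\to\R^d$ is $L$-Lipschitz, $h:\R^d\to\R^m$ is bounded and Lipschitz, and $\psi:\Gb\to\R$ is uniformly continuous and bounded from below.
\item[(H2)] For some $C>0$, either (a) $\psi(x)\ge|x|/C-C$ on $\Gb$, or (b) $M(x)\le C(1+|x|)$ on $\Gb$.
\end{description}
Alternative (a) places no restriction on $A$, and is automatic if $G$ is bounded.

\subsection{Cost-to-come and stochastic filter}

Let the observation $y:[0,T]\to\R^m$ be Lipschitz, and put $\ell(x,s):=\frac12|h(x)|^2-\dot y(s)\cdot h(x)$. Up to a term independent of the state, this is the energy $\frac12|\dot y-h(x)|^2$ of the measurement error. The \emph{cost-to-come} is
\begin{equation}\label{eq:V}
\V(x,t):=\inf\Big\{\psi(\zeta)+\int_0^t\Big(\tfrac12|\omega(s)|^2+\ell(x^{\zeta,\omega}(s),s)\Big)\dd s\ :\ x^{\zeta,\omega}(t)=x\Big\},
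\end{equation}
and a Mortensen estimator is a minimiser of $\V(\cdot,t)$.

The stochastic model rests on the following result of C\'epa \cite{Ce}, to which the drift is added by Picard iteration. For $z\in\Gb$ and a continuous input $\xi$ with $\xi_0=0$, there is a unique continuous pair $(X,K)$, with $X$ valued in $\Gb$, $K$ of bounded variation and $K_0=0$, such that
\begin{equation}\label{eq:svi}
X_t=z+\int_0^tf(X_s)\dd s+\xi_t-K_t,\qquad
(X_s-x)\cdot(\mathrm dK_s-a\dd s)\ge0\quad\text{whenever }a\in A(x).
\end{equation}
It depends measurably and causally on $(z,\xi)$. Any two such pairs satisfy $(X-X')\cdot(\mathrm dK-\mathrm dK')\ge0$. Unless stated otherwise, $\xi=\sqrt\eps B$ for a standard Brownian motion $B$ in $\R^d$, and $\PP_z$, $\E_z$ refer to the starting point $z$. The unnormalised filter is given by the Kallianpur-Striebel formula \cite{BC}:
\begin{equation}\label{eq:rho}
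\rho^\eps_t(E):=\int_Ge^{-\psi(z)/\eps}\,\E_z\Big[\one_E(X_t)\exp\Big(-\frac1\eps\int_0^t\ell(X_s,s)\dd s\Big)\Big]\dd z .
\end{equation}
Where it has a density $q^\eps(\cdot,t)$, we set $w^\eps:=-\eps\log q^\eps$.

When $y$ is only continuous and $h$ is $C^2$, we use the robust form of the filter \cite[Ch.~5]{BC}. That is, we replace $\int_0^t\dot y\cdot h(X_s)\dd s$ in \eqref{eq:rho} by
\begin{equation}\label{eq:robust}
y(t)\cdot h(X_t)-y(0)\cdot h(X_0)-\int_0^ty(s)\cdot\mathrm dh(X_s),
\end{equation}
and likewise in \eqref{eq:V}. We write $w^\eps[y]$ and $\V[y]$ to display the observation. For this case only, we need one more hypothesis.
\begin{description}
\item[(H3)] $f$ is bounded, $h\in C_b^2$, and there are $\chi\in C^2_b(\R^d)$ and $C$ such that $|a|\le\nabla\chi(x)\cdot a+C$ whenever $a\in A(x)$.
\end{description}
Such a $\chi$ exists for every $A$ with bounded domain. It also exists if $M$ is bounded and $G$ is a product of intervals, bounded or not. Both facts are checked in Section~\ref{ssec:rough}.

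\subsection{Equivalence of the two approaches}

With $\Ham(x,t,p):=\frac12|p|^2+f(x)\cdot p-\ell(x,t)$, the limit equation is the inclusion
\begin{equation}\label{eq:hjb}
\partial_tu+\Ham(x,t,\nabla u)\in A(x)\cdot\nabla u\quad\text{on }\Gb\times(0,T),\qquad u(\cdot,0)=\psi .
\end{equation}
Following the idea of Barron and Jensen \cite{BJ}, we test it from one side only.

\begin{definition}
A function $u\in C(\Gb\times[0,T])$ with $u(\cdot,0)=\psi$ is a \emph{bilateral solution} of \eqref{eq:hjb} if the following holds. Whenever $\phi$ is $C^1$ and $u-\phi$ has a local minimum relative to $\Gb\times(0,T)$ at $(x,t)$, there is $a\in A(x)$ such that $\partial_t\phi+\Ham(x,t,\nabla\phi)=a\cdot\nabla\phi$ at $(x,t)$.
\end{definition}

For a compact set $Q$, let $\|u\|_Q:=\sup_{0\le t\le T}\|u(\cdot,t)\|_{L^\infty(Q)}$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $Q\subset\Reg$ be compact.
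\begin{description}
\item[$(i)$] Let $y$ be Lipschitz. Then $\V$ is continuous on $Q\times[0,T]$, the measures $\rho_t^\eps$ have densities on $Q$ for small $\eps$, and $\|w^\eps-\V\|_Q\to0$ as $\eps\to0$. If $\psi$ is Lipschitz, then $\V$ is Lipschitz on $Q\times[0,T]$ and
\begin{equation}\label{eq:rate}
\|w^\eps-\V\|_Q\le C\sqrt\eps\qquad\text{for }0<\eps\le\eps_0 .
\end{equation}
The constants $C$ and $\eps_0$ depend on $y$ only through a bound on $\|\dot y\|_\infty$.

\item[$(ii)$] Let $d\ge2$, $A=\partial|\cdot|$ and $y=0$, and let $Q$ be the closed unit ball. There are a constant $f$ and smooth Lipschitz functions $h,\psi$ satisfying {\rm(H1)--(H3)} for which
\[
\liminf_{\eps\to0}\ \eps^{-1/2}\|w^\eps-\V\|_Q\ge T\sqrt{d-1}.
\]

\item[$(iii)$] Assume also {\rm(H3)}. For every continuous $y$, the densities exist on $Q$ for small $\eps$ and $\|w^\eps[y]-\V[y]\|_Q\to0$. If $\psi$ is Lipschitz, then for each $R$ there are $C_R,\eps_R>0$ such that
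\[
\|w^\eps[y]-\V[y]\|_Q\le C_R\big(\sqrt\eps+\|y-\bar y\|_\infty\big)
\]
whenever $\eps\le\eps_R$, $\|y\|_\infty\le R$ and $\|\bar y\|_\infty+\Lip\bar y\le R$.

\item[$(iv)$] Assume {\rm(H2)(b)} and $y\in C^1$. Then $\V$ is the unique bilateral solution of \eqref{eq:hjb} that is bounded from below.
\end{description}
\end{theorem}

\begin{remark}
The setting of \cite{CMMM} is $\Gb=\R_+$ and $A(x)=\Nc_x$, with bounded data, so (H1), (H2)(b) and (H3) hold. The Hopf-Cole transform of the robust Zakai solution studied there is $S^\eps=w^\eps+yh$, with $S_0=\psi+y(0)h$. Its limit is therefore $\V+yh$. Similarly, \eqref{eq:rate} shows that Fleming's estimate holds in the setting of \cite[Section~2.3.3]{CMMZ}, for time-independent coefficients, whatever the direction of the drift.
\end{remark}

\begin{remark}
Part $(iii)$ applies to the actual observation $Y^\eps=\int_0^\cdot h(\check X_s)\dd s+\sqrt\eps B'$ of a signal $\check X$, where $B'$ is a Brownian motion. Taking the integral term as $\bar y$, we get for Lipschitz $\psi$ and small $\eps$ the pathwise bound
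\[
\|w^\eps[Y^\eps]-\V[Y^\eps]\|_Q\le C\sqrt\eps\,(1+\|B'\|_\infty)\qquad\text{as soon as }\sqrt\eps\,\|B'\|_\infty\le1 .
\]
\end{remark}

\begin{remark}
The theorem says nothing about degenerate noise, or about boundary points where $M=\infty$. Part $(ii)$ does not exclude faster rates for particular operators, or in dimension one.
\end{remark}

\section{The deterministic problem}\label{sec:det}

After adding a constant we may assume $\psi\ge0$. A uniformly continuous function on a convex set is a uniform limit of Lipschitz functions. Moreover, changing $\psi$ by at most $\delta$ changes $w^\eps$ and $\V$ by at most $\delta$. It is therefore enough to prove $(i)$ and $(iii)$ for Lipschitz $\psi$, which we assume in this section and the next.

Put $Q_s:=\{x\in\Gb:\dist(x,Q)\le s\}$ and fix $r\in(0,1]$ with $Q_{2r}\subset\Reg$. Then $M$ is bounded on $Q_{2r}$. We always take $\eps\le1$, and $C$ denotes a positive constant independent of $\eps$, $t\in[0,T]$ and $x\in Q$. Until Section~\ref{ssec:rough} the observation is Lipschitz. It enters only through bounds on $\|\ell\|_\infty$ and on the Lipschitz constant $\Lip_x\ell$ in space.

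\subsection{Tangential and normal parts of the reaction}

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[\rm(a)] Let $x\in\Reg$ and $v\in\Tc_x$. There is $a_v\in A(x)$ with $|a_v|\le M(x)$ and $a\cdot v\le a_v\cdot v$ for all $a\in A(x)$. In particular $x\in D(A)$ and $|A^0(x)|\le M(x)$. The projection on $\Tc_x$ of any $a\in A(x)$ has norm at most $M(x)$.
\item[\rm(b)] Solutions of \eqref{eq:dyn} satisfy $|\dot x|\le|f(x)|+|\omega|+M(x)$ almost everywhere.
\item[\rm(c)] Let $(X,K)$ solve \eqref{eq:svi}. While $X$ is in $\Reg$, we have $\mathrm dK_s=k_s\dd s+\mathrm dK^\perp_s$, where $|k_s|\le M(X_s)$ and $(X_s-z)\cdot\mathrm dK^\perp_s\ge0$ for all $z\in\Gb$. If $\xi$ is adapted, $k$ can be chosen progressively measurable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity there are $v_j\to v$ and $s_j\downarrow0$ with $x_j:=x+s_jv_j\in G$. A subsequence of $A^0(x_j)$ converges to some $a_v\in A(x)$ with $|a_v|\le M(x)$. Monotonicity gives $(A^0(x_j)-a)\cdot v_j\ge0$, and we pass to the limit. If $v$ is the projection of $a$ on $\Tc_x$, then $|v|^2=a\cdot v\le M(x)|v|$.

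(b) At an interior time where $\dot x$ exists, both $\dot x$ and $-\dot x$ lie in $\Tc_x$, so $\dot x$ is orthogonal to $\Nc_x$. The reaction differs from its projection $k$ on $\Tc_x$ by an element of $\Nc_x$. Hence $|\dot x|^2=\dot x\cdot(f+\omega-k)$, and (a) applies if $M(x)<\infty$.

(c) Let $\mathrm dK=\dot K\dd s+n\dd\nu$ be the Lebesgue decomposition, with $\nu\ge0$ singular and $\dot K$ the left derivative. The inequality in \eqref{eq:svi} holds for the absolutely continuous and singular parts separately. Apply it to a countable dense subset of the graph of $A$. Maximality gives $\dot K_s\in A(X_s)$ for a.e.\ $s$, and we also get $n_s\in\Nc_{X_s}$ for $\nu$-a.e.\ $s$. Take for $k_s$ the projection of $\dot K_s$ on $\Tc_{X_s}$.
\end{proof}

Hypothesis (H2) implies that every solution of \eqref{eq:dyn} satisfies
\begin{equation}\label{eq:coercive}
|x(0)|\le C\Big(1+\psi(x(0))+|x(t)|+\int_0^t|\omega|^2\dd s\Big).
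\end{equation}
This is immediate in case (a). In case (b) it follows from Lemma~\ref{lem:split}(b) and Gronwall's lemma, applied backward from time $t$.

\subsection{Lipschitz regularity of the cost-to-come}

Since $A$ is discontinuous, we cannot control the cost of translating a trajectory. We change its speed instead, a standard device for discontinuous Lagrangians (see \cite{DF}).

\begin{proposition}\label{prop:lip}
The function $\V$ is Lipschitz on $Q\times[0,T]$. Moreover, there is $\Lambda\ge1$ such that
\begin{equation}\label{eq:exact}
\V(x,t)\le\V(z,t)+\Lambda|z-x|\qquad\text{for all }x\in Q,\ z\in\Gb,\ t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
Extend $y$ by a constant and work on $[0,T+1]$. We have $\V\ge-C$ everywhere. A segment contained in $Q_r$, followed at speed at most one, solves \eqref{eq:dyn} with the bounded disturbance $\omega=\dot x+A^0(x)-f(x)$. Hence
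\begin{equation}\label{eq:forward}
\V(x',t+\tau)\le\V(x,t)+C\tau\qquad\text{for }x,x'\in Q,\ |x-x'|\le\min(\tau,r).
\end{equation}
In particular $\V(x,t)\le\psi(x)+Ct$ on $Q$.

Let $x\in Q$ and $t>0$, and consider any trajectory reaching $x$ at time $t$ with cost at most $\V(x,t)+t$. Then
\begin{equation}\label{eq:energy}
\frac12\int_0^t|\omega|^2\dd s\le\psi(x)-\psi(x(0))+Ct\le C .
\end{equation}
Follow it backward from $x$. By Lemma~\ref{lem:split}(b), $|x(s)-x|\le C\sqrt{t-s}$ as long as it remains in $Q_r$. So there is a uniform $t_0>0$ such that it stays in $Q_r$ on $[t-t_1,t]$, where $t_1:=\min(t,t_0)$. We claim that
\begin{equation}\label{eq:lastpiece}
\int_{t-t_1}^t\big(|\omega|^2+|\dot x|^2\big)\dd s\le Ct_1 .
\end{equation}
If $t\ge t_0$, this follows from \eqref{eq:energy} and Lemma~\ref{lem:split}(b). If $t<t_0$, insert $\psi(x)-\psi(x(0))\le C\int_0^t(1+|\omega|)\dd s$ in \eqref{eq:energy} and use Young's inequality. In that case we also obtain $\psi(x(0))\ge\psi(x)-Ct$, so that $|\V(x,t)-\psi(x)|\le Ct$.

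For $0<\tau\le t_1/2$, let $\vartheta$ be the increasing affine map from $[t-t_1,t-\tau]$ onto $[t-t_1,t]$. Its slope $\lambda$ satisfies $0<\lambda-1\le2\tau/t_1\le1$, and $s\le\vartheta(s)\le s+\tau$. Replace the last piece of the trajectory by $x\circ\vartheta$. The new trajectory reaches $x$ at time $t-\tau$, and its disturbance on the last piece is $(\omega+(\lambda-1)\dot x)\circ\vartheta$. By \eqref{eq:lastpiece}, the energy of this piece is
\[
\frac1{2\lambda}\int_{t-t_1}^t|\omega+(\lambda-1)\dot x|^2\dd s\le\frac12\int_{t-t_1}^t|\omega|^2\dd s+C\tau .
\]
The integral of $\ell$ changes by at most
\[
C\tau+C\int_{t-t_1}^{t-\tau}|x(\vartheta(s))-x(s)|\dd s\le C\tau+C\tau\int_{t-t_1}^t|\dot x|\dd s\le C\tau .
\]
Taking the infimum over trajectories gives $\V(x,t-\tau)\le\V(x,t)+C\tau$. By iteration, and by continuity at time $0$, this holds for all $\tau\le t$. Together with \eqref{eq:forward}, it gives the Lipschitz bound in time. Then \eqref{eq:forward} with $\tau=|x-x'|\le r$ gives the bound in space for nearby points. Distant points are covered by the boundedness of $\V$.

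Finally, apply this result to the compact set $Q_r$. It yields \eqref{eq:exact} for $|z-x|\le r$. For $|z-x|>r$, use $\V(x,t)\le C$ and $\V(z,t)\ge-C$.
\end{proof}

\section{The vanishing viscosity limit}\label{sec:visc}

\subsection{A quantitative Laplace principle}

We start by comparing noisy and noiseless trajectories driven by the same disturbance. This idea is classical, see \cite[Section~1.2]{CD}; related quantitative estimates appear in \cite{CHK,Sr}. Let $\omega$ be progressively measurable and square integrable, and let $X^{z,\omega}$ solve \eqref{eq:svi} with $\xi=\int_0^\cdot\omega\dd s+\sqrt\eps B$. It\^o's formula, monotonicity and Gronwall's lemma give
\begin{equation}\label{eq:coupling}
\E|X^{z,\omega}_s-x^{\zeta,\omega}(s)|^2\le e^{2Ls}\big(|z-\zeta|^2+d\eps s\big).
\end{equation}

\begin{proposition}\label{prop:laplace}
Let $\Phi\ge0$ be Lipschitz, and set
\[
F(X):=\int_0^t\ell(X_s,s)\dd s+\Phi(X_t),\qquad U(z):=\inf_{\omega\in L^2}\Big\{\frac12\int_0^t|\omega|^2\dd s+F(x^{z,\omega})\Big\}.
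\]
Then, for all $z\in\Gb$,
\[
\big|-\eps\log\E_ze^{-F(X)/\eps}-U(z)\big|\le(t\Lip_x\ell+\Lip\Phi)\,e^{Lt}\sqrt{d\eps t}.
\]
\end{proposition}

\begin{proof}
For the bounded Borel functional $F_n:=\min(F,n)$, the Bou\'e-Dupuis formula \cite{BD} states that
\[
-\eps\log\E_ze^{-F_n(X)/\eps}=\inf_\omega\E\Big[\frac12\int_0^t|\omega|^2\dd s+F_n(X^{z,\omega})\Big],
\]
where $\omega$ ranges over square integrable progressively measurable processes. By \eqref{eq:coupling}, replacing $X^{z,\omega}$ by $x^{z,\omega}$ changes the expectation by at most the announced error. After this replacement the infimum can be taken pathwise, and it equals $\min(U(z),n)$. Let $n\to\infty$.
\end{proof}

Take $x\in Q$ and $\Phi=\Lambda|\cdot-x|$. Then $\psi+U\ge\V(x,t)$ by \eqref{eq:exact}, and $(\psi+U)(z)\ge|z|/C-C$ by \eqref{eq:coercive}. Thus $(\psi+U)(z)/\eps\ge(1/\eps-1)\V(x,t)+|z|/C-C$. Integrating in $z$, we obtain
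\begin{equation}\label{eq:integrated}
\int e^{-\Lambda|z-x|/\eps}\rho^\eps_t(\mathrm dz)\le\exp\Big(-\frac{\V(x,t)-C\sqrt\eps}{\eps}\Big).
\end{equation}
Since $F\le C$ on the event $\{X_t\in Q_{2r}\}$, we also have
\begin{equation}\label{eq:mass}
e^{-\psi(z)/\eps}\,\PP_z(X_t\in Q_{2r})\le e^{(C-|z|/C)/\eps},\qquad\text{hence}\qquad\rho^\eps_t(Q_{2r})\le e^{C/\eps}.
\end{equation}

\subsection{Short time bounds on the transition probabilities}

Let $\gamma_s$ be the centred Gaussian density with covariance $s\,\mathrm{Id}$. The following lower bound involves $A$ only through its value at the arrival point.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $x\in D(A)$, $z\in\Gb$ and $\mu:=|A^0(x)|+|f(x)|$. Let $\tau,\eta>0$ and $\bar\tau:=\tau+\eta$, with $8L\bar\tau\le1$. Then
\[
\E_z\gamma_{\eps\eta}(X_\tau-x)\ge(2\pi e\,\eps\bar\tau)^{-d/2}\exp\Big(-\frac{|z-x|^2}{\eps\bar\tau}-\frac{4\mu^2\bar\tau}{\eps}\Big).
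\]
\end{lemma}

\begin{proof}
For $u\in[\eta,\bar\tau]$, put $\alpha:=\sqrt{u/\bar\tau}\le1$ and
\begin{gather*}
v(u):=u\Big(1-\frac\alpha3\Big),\qquad c(u):=\frac{\eps d}2\big(\log(2\pi\eps u)+\alpha\big)+4\mu^2\bar\tau\alpha,\\
g(z,u):=\exp\Big(-\frac1\eps\Big[\frac{|z-x|^2}{2v(u)}+c(u)\Big]\Big).
\end{gather*}
With $\varrho:=|X_s-x|$, the inequality in \eqref{eq:svi} gives $(X_s-x)\cdot(f(X_s)\dd s-\mathrm dK_s)\le(\mu\varrho+L\varrho^2)\dd s$. By It\^o's formula, the finite variation part of $g(X_s,\bar\tau-s)$ is therefore bounded below by
\[
\frac g\eps\Big[(1-v'-2Lv)\frac{\varrho^2}{2v^2}-\frac{\mu\varrho}v+c'-\frac{\eps d}{2v}\Big]\dd s .
\]
We have $1-v'=\alpha/2$ and $2Lv\le\alpha/4$, so the first two terms in the bracket sum to at least $-2\mu^2/\alpha$. Moreover
\[
c'=\frac{\eps d}{2u}\Big(1+\frac\alpha2\Big)+\frac{2\mu^2}\alpha,\qquad\frac1v\le\frac1u\Big(1+\frac\alpha2\Big).
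\]
The bracket is thus nonnegative, and $g(X_s,\bar\tau-s)$ is a bounded submartingale on $[0,\tau]$. To conclude, note that $g(\cdot,\eta)\le\gamma_{\eps\eta}(\cdot-x)$ and that $g(z,\bar\tau)$ is at least the announced bound.
\end{proof}

For the upper bound we write $\Gamma_s(v):=Cs^{-d/2}e^{-|v|^2/(Cs)}$. We allow an additional bounded drift, which will be needed for continuous observations.

\begin{lemma}[Upper bound]\label{lem:upper}
Let $X$ solve \eqref{eq:svi} with $\xi=\int_0^\cdot\beta\dd s+\sqrt\eps B$, where $\beta$ is progressively measurable and bounded. There are $C$ and $\eps_0$, depending on $\beta$ only through its bound, such that for $0<\tau\le\eps\le\eps_0$, $z\in\Gb$ and every Borel set $E\subset Q$,
\[
\PP_z(X_\tau\in E)\le\one_{Q_r}(z)\int_E\Gamma_{\eps\tau}(x-z)\dd x+Ce^{-1/(C\eps^2)}\,|E|\ \PP_z(X_\tau\in Q_{2r}).
\]
\end{lemma}

\begin{proof}
Set $\theta_0:=0$ and, for $j\ge1$,
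\[
\sigma_j:=\inf\{s\ge\theta_{j-1}:X_s\in Q_r\},\qquad\theta_j:=\inf\{s\ge\sigma_j:\dist(X_s,Q)\ge2r\}.
\]
The events $\Omega_j:=\{\sigma_j\le\tau<\theta_j\}$ are disjoint. They cover $\{X_\tau\in Q\}$ and are contained in $\{X_\tau\in Q_{2r}\}$.

Let $D\supset Q_{2r}$ be the intersection of $\Gb$ with a large closed ball. Let $Z^j$ start from $X_{\sigma_j}$ at time $\sigma_j$ and be normally reflected in $D$, with noise $\sqrt\eps B$ and with the bounded drift $(f(X_s)+\beta_s-k_s)\one_{s<\theta_j}$. By Lemma~\ref{lem:split}(c) and uniqueness for the Skorokhod problem in $D$, we have $X=Z^j$ on $[\sigma_j,\theta_j]$. Apply Lemma~\ref{lem:gauss} to $Z^j$ under a regular conditional probability given $\mathcal F_{\sigma_j}$. On $\{\sigma_j<\tau\}$ it gives
\[
\PP_z\big(\Omega_j\cap\{X_\tau\in E\}\,\big|\,\mathcal F_{\sigma_j}\big)\le\int_E\Gamma_{\eps(\tau-\sigma_j)}(x-X_{\sigma_j})\dd x .
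\]
If $j=1$ and $z\in Q_r$, this is the first term in the statement. In all other cases $\dist(X_{\sigma_j},Q)=r$. The event $\{\sigma_j=\tau\}$ then contributes nothing, and the integrand is at most $Ce^{-1/(C\eps^2)}$, because $\eps(\tau-\sigma_j)\le\eps^2$.

It remains to bound $\sum_j\PP_z(\sigma_j\le\tau)$. It\^o's formula and \eqref{eq:svi}, tested with $X_{\sigma_j}$ and $A^0(X_{\sigma_j})$, give on $\{\sigma_j\le\tau\}$
\[
\E_z\big[|X_{\theta_j\wedge\tau}-X_{\sigma_j}|^2\,\big|\,\mathcal F_{\sigma_j}\big]\le C\tau .
\]
The conditional probability of $\{\theta_j\le\tau\}$ is thus at most $C\tau/r^2$, which is less than $1/2$ for small $\eps_0$. Hence $\sum_j\PP_z(\sigma_j\le\tau)\le2\sum_j\PP_z(\Omega_j)\le2\,\PP_z(X_\tau\in Q_{2r})$.
\end{proof}

\subsection{Uniform bounds on $w^\eps-\V$ -- Proof of Theorem~\ref{thm:main}$(i)$}

The regularity of $\V$ is Proposition~\ref{prop:lip}, and $w^\eps=\V=\psi$ at time $0$. Fix $t\in(0,T]$ and let $\eps$ be small.

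\paragraph{Lower bound on $w^\eps$.}
Take $\tau:=\min(t,\eps)$. Over $[t-\tau,t]$, the exponential weight in \eqref{eq:rho} lies between $1/C$ and $C$. The Markov property, Lemma~\ref{lem:upper} and \eqref{eq:mass} show that $\rho_t^\eps$ has a density on $Q$, and that for a.e.\ $x\in Q$,
\begin{equation}\label{eq:qupper}
q^\eps(x,t)\le C\int_{Q_r}\Gamma_{\eps\tau}(x-z)\,\rho^\eps_{t-\tau}(\mathrm dz)+Ce^{-1/(C\eps^2)}\rho^\eps_t(Q_{2r}).
\end{equation}
By \eqref{eq:mass}, the last term is at most $e^{-\V(x,t)/\eps}$ for small $\eps$. If $t\le\eps$, the integral is at most $Ce^{-\psi(x)/\eps}$, because $\psi$ is Lipschitz and $\sqrt{\eps t}\le\eps$. If $t>\eps$, we have $\Gamma_{\eps^2}(v)\le C\eps^{-d}e^{-\Lambda|v|/\eps}$, and we apply \eqref{eq:integrated} at time $t-\eps$. Since $\V$ is Lipschitz in time, both cases give
\[
w^\eps(x,t)\ge\V(x,t)-C\sqrt\eps .
\]

\paragraph{Upper bound on $w^\eps$.}
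Now take $\tau:=\min(t,\sqrt\eps)$ and $t':=t-\tau$. For $x\in Q$, choose a pair $(\zeta,\omega)$ that is $\eps$-optimal for $\V(x,t')$. By \eqref{eq:coercive}, the set $G_x:=G\cap\Ball(\zeta,\sqrt{\eps\tau})$ lies in a ball independent of $x$, $t$ and $\eps$. Convexity of $G$ then gives $|G_x|\ge(\eps\tau)^{d/2}/C$.

Restricting the starting points in \eqref{eq:rho} to that fixed ball defines a finite measure $\rho'\le\rho_t^\eps$. By Lebesgue's differentiation theorem, $q^\eps(x,t)\ge\lim_{\eta\to0}(\gamma_{\eps\eta}*\rho')(x)$ for a.e.\ $x\in Q$. For such $x$, the Markov property at time $t'$, Lemma~\ref{lem:lower} and Fatou's lemma give
\[
q^\eps(x,t)\ge\frac{e^{-C\tau/\eps}}{C(\eps\tau)^{d/2}}\int_{G_x}e^{-\psi(z)/\eps}\,\E_ze^{-F(X)/\eps}\dd z,
\qquad F(X):=\int_0^{t'}\ell(X_s,s)\dd s+\frac{|X_{t'}-x|^2}\tau .
\]
By the Cameron-Martin formula and Jensen's inequality,
\[
-\eps\log\E_ze^{-F(X)/\eps}\le\frac12\int_0^{t'}|\omega|^2\dd s+\E F(X^{z,\omega}).
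\]
For $z\in G_x$ and $s\le t'$, the right-hand side of \eqref{eq:coupling} is at most $C\eps t$. We also have $x^{\zeta,\omega}(t')=x$ and $\eps t/\tau\le C\sqrt\eps$. Therefore
\[
\psi(z)-\eps\log\E_ze^{-F(X)/\eps}\le\V(x,t')+C\sqrt\eps\qquad\text{for }z\in G_x .
\]
The volume of $G_x$ compensates the factor $(\eps\tau)^{-d/2}$, so $w^\eps(x,t)\le\V(x,t')+C\sqrt\eps$. As $\V(x,t')\le\V(x,t)+C\sqrt\eps$, this proves \eqref{eq:rate}. \qed

\subsection{Coulomb friction -- Proof of Theorem~\ref{thm:main}$(ii)$}

Here $A(x)=\{x/|x|\}$ for $x\ne0$, and $A(0)$ is the closed unit ball. Choose
\[
f:=6e_1,\qquad h(x):=\sqrt{4+2\tanh x_1},\qquad\psi(x):=6\big(\sqrt{1+|x|^2}-1\big)-5x_1 .
\]
The hypotheses hold with $\chi=0$, and $\ell=2+\tanh x_1$. The disturbance $\omega=-5e_1$ keeps the state at the origin, so $\V(0,T)\le\frac{29}2T$. Since $\V$ is locally Lipschitz,
\begin{equation}\label{eq:Vex}
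\V(x,T)\le\tfrac{29}2T+C\eps\qquad\text{for }|x|\le\eps .
\end{equation}

Let $\phi(x):=|x|+4x_1$. For $x\ne0$, write $\varrho=|x|$ and $c=x_1/|x|$. Then
\[
(f-A^0)\cdot\nabla\phi=23+2c,\qquad\tfrac12|\nabla\phi|^2=\tfrac{17}2+4c,\qquad\Delta\phi=\frac{d-1}\varrho .
\]
Consequently
\[
W:=(f-A^0)\cdot\nabla\phi-\tfrac12|\nabla\phi|^2+\tfrac\eps2\Delta\phi+\ell
=\tfrac{29}2+2(1-c)+\tanh(c\varrho)+\frac{\eps(d-1)}{2\varrho}.
\]
We have $2(1-c)+\tanh(c\varrho)\ge\tanh\varrho$. Indeed, for $c\ge0$ concavity gives $\tanh(c\varrho)\ge c\tanh\varrho$, and for $c<0$ the left-hand side exceeds $1$. Since $\tanh\varrho\ge\frac12\min(\varrho,1)$, it follows for small $\eps$ that
\[
W\ge W_\eps:=\tfrac{29}2+\sqrt{(d-1)\eps}\qquad\text{on }\R^d\setminus\{0\}.
\]

By Lemma~\ref{lem:split}(c), $X$ has a bounded drift, so its law is equivalent to that of $z+\sqrt\eps B$. As $d\ge2$, it does not hit the origin when $z\ne0$. It\^o's formula then shows that
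\[
\exp\Big(-\frac1\eps\Big[\phi(X_t)+\int_0^t\ell(X_s)\dd s-W_\eps t\Big]\Big)
\]
is a positive local supermartingale, hence a supermartingale. Using $\phi+\psi\ge6(\sqrt{1+|x|^2}-1)$, we get
\[
\int e^{-\phi/\eps}\dd\rho^\eps_T\le e^{-W_\eps T/\eps}\int_{\R^d}e^{-(\phi+\psi)/\eps}\dd z\le Ce^{-W_\eps T/\eps}.
\]
On $\Ball(0,\eps)$ we have $\phi\le5\eps$, so the mean of $q^\eps(\cdot,T)$ over this ball is at most $C\eps^{-d}e^{-W_\eps T/\eps}$. Thus $w^\eps(\cdot,T)\ge W_\eps T-C\eps|\log\eps|$ on a subset of positive measure. With \eqref{eq:Vex}, this gives
\[
\|w^\eps-\V\|_Q\ge T\sqrt{(d-1)\eps}-C\eps|\log\eps|,
\]
which proves $(ii)$. \qed

\subsection{Continuous observations -- Proof of Theorem~\ref{thm:main}$(iii)$}\label{ssec:rough}

The function $\chi$ controls the total variation of $K$, as in \cite{LS,Ce}. We first check the two examples given after (H3). Suppose $G$ is bounded and contains the closed ball of centre $z_0$ and radius $\delta$. Monotonicity between $x$ and $z_0+\delta a/|a|$ gives $a\cdot(x-z_0)\ge\delta|a|-C$ for $a\in A(x)$, so we may take $\chi=|x-z_0|^2/(2\delta)$ on $\Gb$. Suppose next that $M$ is bounded and $G$ is a product of intervals. Take $\chi=\sum_i\chi_i(x_i)$, with $\chi_i'=-1$ at a finite left endpoint and $\chi_i'=1$ at a finite right endpoint. Then $\nabla\chi\cdot n\ge|n|$ on $\Nc_x$, and Lemma~\ref{lem:split}(a) bounds the tangential part of $a$.

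\begin{lemma}\label{lem:robust}
Assume {\rm(H3)} and let $R>0$. For small $\eps$ and all continuous $y,\bar y$ bounded by $R$, the densities exist on $Q$ and
\[
\|w^\eps[y]-w^\eps[\bar y]\|_Q+\|\V[y]-\V[\bar y]\|_Q\le C_R\|y-\bar y\|_\infty .
\]
\end{lemma}

\begin{proof}
In this proof, constants depend on the observations only through $R$.

\emph{Step 1: lower bounds for $\|y\|_\infty\le R+1$.}
Differentiating $\chi$ along a solution of \eqref{eq:dyn} gives $\int_0^t|a|\le C(1+\int_0^t|\omega|)$. The same bound then holds for $\int_0^t|\dot x|$, and so for \eqref{eq:robust}. Hence $\V[y]\ge-C$.

For the stochastic system we also need $|n|\le\nabla\chi(x)\cdot n$ for $x\in\Gb$ and $n\in\Nc_x$. As $\lambda\downarrow0$, the point $x_\lambda:=(\mathrm{Id}+\lambda A)^{-1}(x+n)$ tends to the projection of $x+n$ on $\Gb$, which is $x$ \cite[Theorem~2.2]{Br}. Apply (H3) to $(x+n-x_\lambda)/\lambda\in A(x_\lambda)$, multiply by $\lambda$ and pass to the limit to get the inequality.

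The Lebesgue decomposition in the proof of Lemma~\ref{lem:split}(c) now gives $\mathrm d|K|_s\le\nabla\chi(X_s)\cdot\mathrm dK_s+C\dd s$, where $|K|$ is the total variation. By It\^o's formula for $\chi(X)$,
\[
|K|_t\le C+\sqrt\eps\int_0^t\nabla\chi(X_s)\cdot\mathrm dB_s .
\]
It\^o's formula for $h(X)$ then shows that, for a suitable constant $C_1$, the quantity \eqref{eq:robust} is at most
\[
C+\sqrt\eps\int_0^t\beta(X_s,s)\cdot\mathrm dB_s,\qquad\beta(x,s):=C_1\nabla\chi(x)-Dh(x)^{\top}y(s).
\]
The field $\beta$ is bounded, and Lipschitz in $x$. Let $\hat\PP_z$ be the law of the system with this additional drift, and put $\hat\rho_t:=\int_Ge^{-\psi(z)/\eps}\,\hat\PP_z(X_t\in\cdot)\dd z$. Girsanov's theorem gives $\rho^\eps_t\le e^{C/\eps}\hat\rho_t$. Together with the Cauchy-Schwarz inequality, it also gives
\[
\hat\PP_z(X_t\in Q_{2r})\le e^{C/\eps}\,\PP_z(X_t\in Q_{2r})^{1/2}.
\]
The first inequality in \eqref{eq:mass} does not involve $y$. Since $\psi\ge0$, it implies $\hat\rho_t(Q_{2r})\le e^{C/\eps}$ for all $t\le T$.

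By Lemma~\ref{lem:upper}, the bound \eqref{eq:qupper} holds for $\hat\rho$. Its integral term is at most $C$ if $t\le\eps$, and at most $C\eps^{-d}e^{C/\eps}$ otherwise. So $\rho_t^\eps$ has a density on $Q$, and $w^\eps[y]\ge-C$ almost everywhere on $Q$.

\emph{Step 2: concavity.}
The quantity \eqref{eq:robust} is linear in $y$. Therefore $\V[y]$ is concave in $y$, as an infimum of affine functions. By H\"older's inequality in \eqref{eq:rho} and Lebesgue's differentiation theorem, each concavity inequality also holds for $w^\eps[y](\cdot,t)$, almost everywhere on $Q$. We use only finitely many of them.

Let $u$ stand for $\V$ or $w^\eps$. Part $(i)$ gives $u[0]\le C$. By Step 1, for $\|y\|_\infty\le R+1$,
\[
-C\le u[y]\le2u[0]-u[-y]\le C .
\]
Now let $y,\bar y$ be bounded by $R$, with $\delta:=\|y-\bar y\|_\infty>0$, and put $\hat y:=\bar y+(\bar y-y)/\delta$. Then $\|\hat y\|_\infty\le R+1$ and $\bar y=(y+\delta\hat y)/(1+\delta)$. Concavity gives $u[\bar y]\ge u[y]-C\delta$. Exchanging $y$ and $\bar y$ ends the proof.
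\end{proof}

For Lipschitz $\bar y$, the lemma and \eqref{eq:rate} give
\[
\|w^\eps[y]-\V[y]\|_Q\le C_R\|y-\bar y\|_\infty+C\sqrt\eps,
\]
where only $C$ and the threshold on $\eps$ depend on $\Lip\bar y$. This is the estimate in $(iii)$. To obtain convergence for any continuous $y$, let first $\eps\to0$ and then $\bar y\to y$ uniformly. \qed

\section{Dynamic programming and the limit equation}\label{sec:hjb}

We now assume (H2)(b) and $y\in C^1$. Then $\Reg=D(A)=\Gb$ and $\ell$ is continuous. By part $(i)$, $\V$ is continuous on $\Gb\times[0,T]$, and it is bounded from below. The three propositions below prove Theorem~\ref{thm:main}$(iv)$. A Hamilton-Jacobi characterisation of the cost-to-go of systems with friction is given in \cite{TP}. For the cost-to-come, one has to follow trajectories in the direction in which they are not unique.

\begin{remark}
Viscosity solutions in the usual sense, defined with the semicontinuous envelopes of the Hamiltonian, do not single out $\V$. Take $d=1$, $A=\partial|\cdot|$, $f=h=0$ and $\psi=|x|$. The function $u=|x|+t/2$ solves $\partial_tu+\frac12|\partial_xu|^2-\operatorname{sgn}(x)\partial_xu=0$ for $x\ne0$. At $x=0$ it has no upper test function, and its lower test functions satisfy $\frac12+\frac12p^2+|p|\ge0$. So $u$ is such a viscosity solution, whereas $\V(0,t)=0$.
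\end{remark}

\subsection{The cost-to-come solves the inclusion}

\begin{proposition}
The function $\V$ is a bilateral solution of \eqref{eq:hjb}.
\end{proposition}

\begin{proof}
Let $\V-\phi$ have a local minimum at $(x,t)$, and put $p:=\nabla\phi(x,t)$ and $\theta:=\partial_t\phi(x,t)$. We use the following observation twice. Consider pieces of trajectories of duration $\tau\to0$ that converge uniformly to $x$ and satisfy $\int|a|\le C\tau$. Then the means $\tau^{-1}\int a$ have a cluster point $\bar a$. Monotonicity gives $(\bar a-a')\cdot(x-x')\ge0$ whenever $a'\in A(x')$, so $\bar a\in A(x)$ by maximality.

First, start from $x$ at time $t$ with $\omega\equiv p$. The velocity and the reaction are bounded by Lemma~\ref{lem:split}(b). Concatenation of trajectories gives, for small $\tau$,
\[
\phi(x(t+\tau),t+\tau)-\phi(x,t)\le\V(x(t+\tau),t+\tau)-\V(x,t)\le\int_t^{t+\tau}\big(\tfrac12|p|^2+\ell\big)\dd s .
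\]
Dividing by $\tau$ and passing to the limit, we find $a_+\in A(x)$ with $\theta+\Ham(x,t,p)\le a_+\cdot p$.

Next, take a trajectory that is $\tau^2$-optimal for $\V(x,t)$. Its energy is bounded, so $|x(s)-x|\le C\sqrt\tau$ on $[t-\tau,t]$. For small $\tau$,
\begin{align*}
\int_{t-\tau}^t\big(\tfrac12|\omega|^2+\ell\big)\dd s-\tau^2&\le\V(x,t)-\V(x(t-\tau),t-\tau)\\
&\le\int_{t-\tau}^t\big(\partial_t\phi+\nabla\phi\cdot(f+\omega-a)\big)\dd s .
\end{align*}
Since $|a|\le C(1+|\omega|)$ on this interval, we deduce $\int_{t-\tau}^t|\omega|^2\le C\tau$, and then $\int_{t-\tau}^t|a|\le C\tau$. Use $\nabla\phi\cdot\omega-\frac12|\omega|^2\le\frac12|\nabla\phi|^2$, divide by $\tau$ and pass to the limit. This gives $a_-\in A(x)$ with $\theta+\Ham(x,t,p)\ge a_-\cdot p$. Equality holds for a convex combination of $a_+$ and $a_-$, which belongs to $A(x)$.
\end{proof}

\subsection{Identification of the solutions}

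Let $u$ be a bilateral solution that is bounded from below. For $\delta>0$ and $(x,s)\in\R^d\times\R$, set
\[
u_\delta(x,s):=\min_{(z,\sigma)\in\Gb\times[0,T]}\Big\{u(z,\sigma)+\frac{|x-z|^2+|s-\sigma|^2}{2\delta}\Big\}.
\]
This function is locally Lipschitz. Given a minimiser $(z,\sigma)$, put $p:=(x-z)/\delta$ and $\theta:=(s-\sigma)/\delta$. Then
\begin{equation}\label{eq:semiconcave}
u_\delta(x+v,s+\tau)\le u_\delta(x,s)+p\cdot v+\theta\tau+\frac{|v|^2+\tau^2}{2\delta}\qquad\text{for all }(v,\tau)\in\R^d\times\R .
\end{equation}
If $0<\sigma<T$, then $(p,\theta)$ is the gradient of a test function touching $u$ from below at $(z,\sigma)$.

\begin{proposition}
We have $u\le\V$.
\end{proposition}

\begin{proof}
Fix a solution of \eqref{eq:dyn} on $[0,t]$ and times $0<t_1<t_2<t$. At the point $(x(s),s)$, the penalty in $u_\delta$ is at most $u(x(s),s)-u(z,\sigma)$. It is therefore bounded, so $(z,\sigma)\to(x(s),s)$ as $\delta\to0$. By continuity of $u$, the penalty then tends to $0$. Both limits are uniform for $s\in[t_1,t_2]$.

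For small $\delta$ there is thus $a'\in A(z)$ with $\theta+\Ham(z,\sigma,p)=a'\cdot p$. Monotonicity gives $a'\cdot p\le a(s)\cdot p$. By \eqref{eq:semiconcave}, for a.e.\ $s\in[t_1,t_2]$,
\[
\frac{\mathrm d}{\mathrm ds}u_\delta(x(s),s)\le\theta+p\cdot\big(f(x(s))+\omega(s)-a(s)\big)\le\frac12|\omega(s)|^2+\ell(z,\sigma)+L\frac{|x(s)-z|^2}\delta .
\]
Integrate, let $\delta\to0$, and then let $t_1\to0$ and $t_2\to t$. It follows that $u(x(t),t)$ is at most the cost of the trajectory.
\end{proof}

\begin{proposition}
We have $u\ge\V$.
\end{proposition}

\begin{proof}
\emph{Step 1: a bounded reaction.}
Let $(p,\theta)$ be the gradient of a test function touching $u$ from below at $(z,\sigma)$, with $0<\sigma<T$. We claim that some $a\in A(z)$ satisfies
\begin{equation}\label{eq:bounded}
\theta+\Ham(z,\sigma,p)\ge a\cdot p,\qquad|a|\le2M(z)+|f(z)| .
\end{equation}
Write $-p=v+n$ with $v\in\Tc_z$, $n\in\Nc_z$ and $v\cdot n=0$. As $n\cdot(z'-z)\le0$ for $z'\in\Gb$, the pair $(p+n,\theta)=(-v,\theta)$ is also the gradient of a lower test function. Lemma~\ref{lem:split}(a) then gives $\theta+\Ham(z,\sigma,-v)\ge-a_v\cdot v$. Hence
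\[
\theta+\Ham(z,\sigma,p)=\theta+\Ham(z,\sigma,-v)+\tfrac12|n|^2-f(z)\cdot n\ge-a_v\cdot v-|f(z)||n| .
\]
Take $a:=a_v+(M(z)+|f(z)|)\,n/|n|$, or $a:=a_v$ if $n=0$. Then $a\in A(z)$ and $a\cdot p\le-a_v\cdot v-|f(z)||n|$, which proves \eqref{eq:bounded}.

\emph{Step 2: a backward trajectory.}
We use proximal aiming, as in \cite[Ch.~4]{CLSW}. Fix $x\in\Gb$ and $0<t_1<t<T$. Choose an integer $J$ with $\tau:=(t-t_1)/J\le\delta^3$, and put $s_j:=t-j\tau$ and $x_0:=x$. Given $x_j$, let $z_j,\sigma_j,p_j,\theta_j$ correspond to $u_\delta(x_j,s_j)$. If $0<\sigma_j<T$, take $a_j$ from \eqref{eq:bounded} and set
\[
v_j:=f(z_j)+p_j-a_j,\qquad x_{j+1}:=x_j-\tau v_j .
\]
By \eqref{eq:semiconcave} and \eqref{eq:bounded},
\begin{equation}\label{eq:step}
u_\delta(x_{j+1},s_{j+1})+\tau\big(\tfrac12|p_j|^2+\ell(z_j,\sigma_j)\big)\le u_\delta(x_j,s_j)+\frac{\tau^2}{2\delta}(1+|v_j|^2).
\end{equation}

We check by induction that, for small $\delta$, the construction continues and $u_\delta(x_j,s_j)\le u(x,t)+T\|\ell\|_\infty+1$ for all $j\le J$. Suppose this bound holds up to the index $j$. Since $u$ is bounded from below, $|x_i-z_i|+|s_i-\sigma_i|\le C\sqrt\delta$ for $i\le j$. So $0<\sigma_i<T$ and $|p_i|\le C\delta^{-1/2}$. By (H2)(b),
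\begin{equation}\label{eq:growth}
|v_i|\le|p_i|+C(1+|x_i|),
\end{equation}
and the discrete Gronwall lemma gives $|v_i|\le C\delta^{-1/2}$. The last term in \eqref{eq:step} is thus at most $C\tau\delta$. Summing over $i\le j$ gives the bound at the index $j+1$.

Summing \eqref{eq:step} over all indices, we obtain
\begin{equation}\label{eq:sum}
u(z_J,\sigma_J)+\sum_{j<J}\tau\big(\tfrac12|p_j|^2+\ell(z_j,\sigma_j)\big)\le u(x,t)+C\delta .
\end{equation}
Hence the step function with values $p_j$ is bounded in $L^2$. By \eqref{eq:growth} and \eqref{eq:bounded}, the points $x_j,z_j$ and the reactions $a_j$ are then bounded independently of $\delta$ and $t_1$.

Along a sequence $\delta\to0$, the polygon through the points $(s_j,x_j)$ converges uniformly to a path $x(\cdot)$, and so does the step function with values $z_j$. Those with values $p_j$ and $a_j$ converge weakly in $L^2$ to some $\omega$ and $a$. For $a'\in A(x')$, the inequality $(a_j-a')\cdot(z_j-x')\ge0$ passes to the limit, so $a(s)\in A(x(s))$ almost everywhere. Thus $x(\cdot)$ solves \eqref{eq:dyn} on $[t_1,t]$, with $x(t)=x$. By \eqref{eq:sum} and weak lower semicontinuity,
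\[
\V(x,t)\le\V(x(t_1),t_1)+\int_{t_1}^t\big(\tfrac12|\omega|^2+\ell\big)\dd s\le u(x,t)+(\V-u)(x(t_1),t_1).
\]
As $t_1\to0$, the point $x(t_1)$ stays in a fixed compact set, so the last term tends to $0$. The case $t=T$ follows by continuity.
\end{proof}

\section{Appendix}

\subsection{A Gaussian bound for reflected processes with bounded drift}

Let $D\subset\R^d$ be compact and convex, with nonempty interior. Standard Brownian motion normally reflected in $D$ has a symmetric transition density, bounded by $c_Ds^{-d/2}$ for $s\le1$; see \cite{BH} and \cite[Theorem~2.4.4]{Da}. By interpolation, its semigroup satisfies
\begin{equation}\label{eq:ultra}
\|P_s\|_{L^1\to L^q}\le(c_Ds^{-d/2})^{1-1/q},\qquad1\le q\le\infty,\quad0<s\le1 .
\end{equation}
We add a drift by a probabilistic variant of Moser's iteration. The Gaussian factor then comes from an exponential weight, as in Davies' method \cite{Da}.

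\begin{lemma}\label{lem:gauss}
Let $Z$ start from $z\in D$ and be normally reflected in $D$, with noise $\sqrt\eps B$ and a progressively measurable drift bounded by $b$. For $0<\tau\le\eps\le1$, the law of $Z_\tau$ has a density bounded by
\[
C(\eps\tau)^{-d/2}\exp\big(-|x-z|^2/(C\eps\tau)\big),
\]
where $C$ depends only on $D$ and $b$.
\end{lemma}

\begin{proof}
After a linear change of time, the noise is a standard Brownian motion, the final time is $s:=\eps\tau\le1$, and the drift is bounded by $\mu:=b/\eps$. Note that $\mu^2s\le b^2$.

\emph{Step 1.} We show that for any bound $\mu$ on the drift,
\begin{equation}\label{eq:diag}
\E g(Z_s)\le Cs^{-d/2}e^{3\mu^2s/2}\|g\|_{L^1(D)}\qquad\text{for }g\ge0,
\end{equation}
with $C$ depending only on $D$. Put $s_j:=s(1-4^{-j})$, $\delta_j:=s_j-s_{j-1}=3s\,4^{-j}$ and $1/p_j:=1-2^{-j}$. Let $N_j$ be the best constant in $\E g(Z_{s_j})\le N_j\|g\|_{p_j}$, for bounded Borel $g\ge0$. For $j=0$ we use the supremum norm, so $N_0=1$.

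Remove the drift on $[s_{j-1},s_j]$ by Girsanov's theorem, and apply H\"older's inequality with the conjugate exponents $p_j$ and $2^j$. This gives
\[
\E[g(Z_{s_j})\,|\,\mathcal F_{s_{j-1}}]\le e^{2^{j-1}\mu^2\delta_j}\big(P_{\delta_j}(g^{p_j})\big)^{1/p_j}(Z_{s_{j-1}}).
\]
Take expectations and use \eqref{eq:ultra} with $q=p_{j-1}/p_j$. Since $1/p_j-1/p_{j-1}=2^{-j}$, we get
\[
N_j\le N_{j-1}\,e^{2^{j-1}\mu^2\delta_j}\big(c_D\delta_j^{-d/2}\big)^{2^{-j}}.
\]
Now $\sum_{j\ge1}2^{j-1}\delta_j=3s/2$, $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$. Hence $\limsup_jN_j\le Cs^{-d/2}e^{3\mu^2s/2}$. Letting $j\to\infty$ proves \eqref{eq:diag} for continuous $g$, and therefore for all Borel $g\ge0$.

\emph{Step 2.} Apply It\^o's formula to the function $(s+|\cdot-z|^2)^{1/2}$, with $s$ fixed. Its gradient has norm at most $1$ and its Laplacian is at most $d/\sqrt s$. By convexity of $D$, the reflection does not increase it. Thus
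\[
|Z_s-z|\le(1+d/2)\sqrt s+\mu s+\int_0^s\kappa_u\cdot\mathrm dB_u,\qquad|\kappa_u|\le1 .
\]
For $\lambda\ge0$, change the probability by the exponential martingale of $\lambda\int\kappa\cdot\mathrm dB$. Under the new probability the drift of $Z$ is bounded by $\mu+\lambda$. So \eqref{eq:diag} yields
\[
\E\big[g(Z_s)e^{\lambda|Z_s-z|}\big]\le Cs^{-d/2}e^{C(1+\mu^2s+\lambda^2s)}\|g\|_{L^1(D)} .
\]
As $\mu^2s\le b^2$, the density of $Z_s$ is at most $Cs^{-d/2}e^{-\lambda|x-z|+C\lambda^2s}$ for a.e.\ $x$ and all rational $\lambda\ge0$. Minimising over $\lambda$ completes the proof.
\end{proof}

\end{document}
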